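# A short proof of the convergence rates for semiparametric bigraphical models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The nonparanormal bigraphical model describes matrix-valued data through two sparse precision matrices, one for the rows and one for the columns. The main theorem of Ning & Liu (2013) gives rates of convergence for a local minimizer of a rank-based penalized likelihood in this model. We give a short, self-contained proof that expands the likelihood once, in the Kronecker product of the two matrices, so that no interaction terms arise. The printed theorem specifies neither the domain of minimization nor the constant in its lower bounds on the tuning parameters. We show that it is false if the domain is unconstrained or the constant is arbitrary. On the parameter space of the model, and with a large enough constant, we prove it with the original criterion, conditions and rates. Extensions to larger domains are given.

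*Some key words*: Bigraphical model; Identifiability; Kronecker product; Penalized likelihood; Rank correlation.

## 1. INTRODUCTION

Dependence among the entries of a random matrix is often modelled by a Kronecker product of row and column covariance matrices (Dawid, 1981). For Gaussian data with sparse precision matrices, Yin & Li (2012) and Leng & Tang (2012) studied local minimizers of an $L_1$-penalized likelihood. Tsiligkaridis et al. (2013), Zhou (2014) and Lyu et al. (2020) analysed estimators built from finitely many convex problems. Ning & Liu (2013) removed the normality assumption by allowing unknown monotone transformations of the entries. Their main result, Theorem 3, gives Frobenius-norm rates for a local minimizer of a rank-based criterion.

Their proof expands the criterion in the two precision matrices separately. This produces one deterministic and one random interaction term, and the random terms must then be split according to the diagonal and the support of each factor. The closest later work is that of Sun & Khare (2025). They observed that the Gaussian proofs of this type ignore the scale ambiguity of the factors and control only part of the relevant boundary, and they gave a repair under a determinant constraint. Their theorem has a sharper rate, but it requires Gaussian data and a further growth condition. Its proof keeps the factorwise expansion, with eight terms and a separate argument for each interaction.

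In this paper we take the Kronecker product itself as the variable. The likelihood is then that of an ordinary graphical model, and one second-order expansion suffices. The rate is explained by counting the nonzero off-diagonal entries of the product. The errors in the factors are read off afterwards, because a Kronecker product of correlation matrices contains many copies of each factor. The whole argument consists of the proofs of Lemma 1 and Theorem 1 in the Appendix, and it uses no result of Ning & Liu (2013).

The statement has to be made precise in two respects. First, we minimize over inverse correlation matrices, which form the parameter space in §3·1 of Ning & Liu (2013). Their algorithm and proof impose no constraint, and Proposition 1 shows that under that reading the theorem is false, even up to scale. Second, the lower bounds on the tuning parameters must hold with a large enough constant. The original proof uses this tacitly, and Proposition 2 shows that it is necessary.

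Several ingredients are standard. The curvature bound for the log determinant and the cancellation of off-support noise by the penalty come from Rothman et al. (2008) and Lam & Fan (2009). Greenewald et al. (2019) worked with the full precision matrix in the convex setting of Kronecker sums. Our concentration argument follows Liu et al. (2012) and Xue & Zou (2012), with the projection handled as in Ning & Liu (2013).

## 2. BACKGROUND

### 2·1. *Notation*

For a matrix $M$, the Frobenius, spectral and entrywise maximum norms are $\|M\|_{\rm F}$, $\|M\|_2$ and $\|M\|_{\max}$. We write $|M|_1=\sum_{i,j}|M_{ij}|$ and $|M|_{\rm off}=\sum_{i\ne j}|M_{ij}|$. The data are $n\geqslant2$ matrices of size $p\times q$, and
$$d=pq,\qquad r_n=\{(\log d)/n\}^{1/2}.$$
The dimensions and the true parameters may depend on $n$.

### 2·2. *Rank correlations*

Given pairs $(x_1,y_1),\ldots,(x_n,y_n)$ without ties, put $h_{ikl}={\rm sign}(x_i-x_k)\,{\rm sign}(y_i-y_l)$. Kendall's tau and Spearman's rho are
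$$\hat\tau=\frac1{n(n-1)}\sum_i\sum_{k\ne i}h_{ikk},\qquad \hat\rho=\frac3{n(n^2-1)}\sum_i\sum_{k\ne i}\sum_{l\ne i}h_{ikl}.\tag{1}$$
The second expression is the usual correlation of ranks: the centred rank of $x_i$ is $\sum_k{\rm sign}(x_i-x_k)/2$, and the squared centred ranks sum to $n(n^2-1)/12$.

The main proof uses two classical facts. If $(Z,Z')$ is centred bivariate normal with correlation $\sigma$, then $E\{{\rm sign}(ZZ')\}=(2/\pi)\arcsin\sigma$ (Sheppard, 1899). If a function $T$ of $n$ independent observations changes by at most $c$ when any one of them is replaced, then ${\rm pr}(|T-ET|>u)\leqslant2\exp\{-2u^2/(nc^2)\}$ for $u>0$ (McDiarmid, 1989).

## 3. NONPARANORMAL BIGRAPHICAL MODEL

### 3·1. *Definition and parameter space*

We observe $n$ independent copies of a $p\times q$ random matrix $X$. For some unknown increasing functions $f_{jk}$, the columns of $\{f_{jk}(X_{jk})\}$, stacked into one vector, have the distribution $N_d(0,\Sigma_0)$ with $\Sigma_0=V_0\otimes U_0$. Ning & Liu (2013) identify the model by taking $U_0$ and $V_0$ to be correlation matrices. The precision matrices $A_0=U_0^{-1}$ and $B_0=V_0^{-1}$ therefore range over
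$$\Theta=\{(A,B):A^{-1}\text{ and }B^{-1}\text{ are positive-definite correlation matrices of orders }p\text{ and }q\}.$$

Let $s_1$ and $s_2$ count the nonzero off-diagonal entries of $A_0$ and $B_0$. The number of nonzero off-diagonal entries of $\Omega_0=B_0\otimes A_0$ is
$$s=(p+s_1)(q+s_2)-pq=s_1s_2+ps_2+qs_1.$$
The original conditions have $s_1$ and $s_2$ in denominators; we need only $s\geqslant1$.

### 3·2. *Estimation*

Apply (1) to each pair of entries of $X$. Let $\hat R$ be the $d\times d$ matrix with unit diagonal whose off-diagonal entries are $\sin(\pi\hat\tau/2)$, or alternatively $2\sin(\pi\hat\rho/6)$. Let $\hat R_{\rm p}$ be any positive-semidefinite matrix nearest to $\hat R$ in $\|\cdot\|_{\max}$; we use the closed cone so that a nearest point exists. The criterion of Ning & Liu (2013) is
$$\phi_{\rm p}(A,B)=-\log\det(B\otimes A)+{\rm tr}\{\hat R_{\rm p}(B\otimes A)\}+\lambda|A|_{\rm off}+\gamma|B|_{\rm off},$$
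where we have used $\log\det(B\otimes A)=q\log\det A+p\log\det B$.

Call a local minimizer unconstrained if it is a local minimizer among all pairs of positive-definite matrices. Replacing $(A,B)$ by $(cA,B/c)$ changes only the penalties. Differentiating at $c=1$ shows that every unconstrained local minimizer satisfies
$$\lambda|A|_{\rm off}=\gamma|B|_{\rm off}.\tag{2}$$
Balance equations of this kind are familiar from penalized matrix factorization. The true parameters need not satisfy (2), even approximately.

PROPOSITION 1. *Let $p=q=2$, let $A_0$ be fixed and not diagonal, and let $\gamma=Cn^{-1/2}$ and $\lambda=2\gamma$ for any constant $C>0$.*

(i) *If $B_0=A_0$, then for every sample, every unconstrained local minimizer satisfies*
$$2\|A-A_0\|_{\rm F}+\|B-B_0\|_{\rm F}\geqslant|(A_0)_{12}|.$$

(ii) *If $(V_0)_{12}=1/n$, then for each $M$ the probability that some unconstrained local minimizer satisfies $\|B\otimes A-\Omega_0\|_{\rm F}\leqslant Mn^{-1/2}$ tends to zero.*

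For large $C$, both examples meet all the hypotheses of Theorem 1 below. Part (i) refutes the unconstrained reading of the original theorem, and part (ii) shows that rescaling the minimizer afterwards does not rescue it. The gap in the original proof is that its curvature terms $K_1+K_2$ are spent in full on the interaction $K_6$ and are also used to absorb the other terms.

## 4. ASYMPTOTIC PROPERTIES

The data enter the argument only through the following bound.

LEMMA 1. *There are random variables $\xi_n\geqslant0$, with $\xi_n=O_{\rm p}(n^{-1/2})$, such that*
$$\|\hat R_{\rm p}-\Sigma_0\|_{\max}\leqslant100r_n+\xi_n/d.$$

The second term lets us treat bounded and diverging dimensions together. In the conditions below, $\kappa\geqslant2$ and $K$ are constants.

*Condition* 1. The eigenvalues of $A_0$ lie in $[2/\kappa,\kappa/2]$.

*Condition* 2. The eigenvalues of $B_0$ lie in $[2/\kappa,\kappa/2]$.

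*Condition* 3. We have $\lambda\geqslant K\{q(q+s_2)\}^{1/2}r_n$ and $\lambda(s_1/q)^{1/2}=O(s^{1/2}r_n)$.

*Condition* 4. We have $\gamma\geqslant K\{p(p+s_1)\}^{1/2}r_n$ and $\gamma(s_2/p)^{1/2}=O(s^{1/2}r_n)$.

These are Conditions 1–4 of Ning & Liu (2013) with the constants named. For the upper bounds, this follows from $q^2\{1+s_2/q+ps_2/(qs_1)\}=qs/s_1$ and the corresponding identity for columns.

THEOREM 1. *Suppose that Conditions* 1–4 *hold with $K\geqslant200\kappa$, and that $sr_n^2/p\to0$ and $sr_n^2/q\to0$. Then there is a pair $(\hat A,\hat B)$ that is a local minimizer of $\phi_{\rm p}$ on $\Theta$ with probability tending to one and satisfies*
$$\|\hat A-A_0\|_{\rm F}=O_{\rm p}\left[\left\{\frac{s\log(pq)}{nq}\right\}^{1/2}\right],\qquad
\|\hat B-B_0\|_{\rm F}=O_{\rm p}\left[\left\{\frac{s\log(pq)}{np}\right\}^{1/2}\right].\tag{3}$$

*Remark* 1. The rates and growth conditions are exactly those of the original theorem, and both rank correlations are covered. Like the original, Theorem 1 is an existence result and makes no claim about the output of an algorithm.

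*Remark* 2. The original proof sums the noise over off-diagonal entries only, although the projection need not preserve the unit diagonal of $\hat R$. Our proof allows for diagonal noise at no cost in the rate.

The proof bounds the error of the product first, so the rates in Corollary 2 of Ning & Liu (2013) come with it.

COROLLARY 1. *In Theorem* 1*, the matrix $\hat\Omega=\hat B\otimes\hat A$ satisfies*
$$\|\hat\Omega-\Omega_0\|_{\rm F}=O_{\rm p}(s^{1/2}r_n),\qquad\|\hat\Omega-\Omega_0\|_2=O_{\rm p}\{s^{1/2}r_n(1/p+1/q)^{1/2}\}.$$

We have not optimized the constant $200\kappa$, but some such requirement is unavoidable.

PROPOSITION 2. *Theorem* 1 *is false if the requirement $K\geqslant200\kappa$ is replaced by $K>0$.*

## 5. EXTENSIONS

### 5·1. *A single scale constraint*

Let $\Theta'$ be the set of positive-definite pairs with ${\rm tr}(B^{-1})=q$. Every positive-definite pair has exactly one rescaling $(cA,B/c)$ in $\Theta'$, so this constraint places no restriction on the product. Throughout §5, $\hat R_{\rm p}$ is a nearest point to $\hat R$ among positive-semidefinite matrices with unit diagonal. Lemma 1 and its proof are unchanged.

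THEOREM 2. *With this choice of $\hat R_{\rm p}$, Theorem* 1 *holds with $\Theta'$ in place of $\Theta$.*

### 5·2. *Unconstrained minimization*

By Proposition 1, a result without constraints needs further hypotheses. For $s_1,s_2>0$, put
$$c_0=\left(\frac{\gamma|B_0|_{\rm off}}{\lambda|A_0|_{\rm off}}\right)^{1/2},\qquad\eta=(\lambda\gamma|A_0|_{\rm off}|B_0|_{\rm off})^{1/2}.$$

THEOREM 3. *Suppose that the hypotheses of Theorem* 1 *hold for $(c_0\lambda,\gamma/c_0)$ with $K\geqslant400\kappa$, and that $\eta/(sr_n^2)\to\infty$. Then, with probability tending to one, $\phi_{\rm p}$ has an unconstrained local minimizer whose rescaling in $\Theta'$ attains the rates* (3).

## APPENDIX

### *Proof of Proposition* 1

In both cases, (2) gives $|B_{12}|=2|A_{12}|$. For (i), put $t=|(A_0)_{12}|=|(B_0)_{12}|$. Then $t=2(t-|A_{12}|)+(|B_{12}|-t)$, and the triangle inequality gives the claim.

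For (ii), write $\Omega=B\otimes A$. By Lemma 1, it suffices to rule out a sequence of samples and unconstrained local minimizers along which $\hat R_{\rm p}-\Sigma_0$ and $\Omega-\Omega_0$ are both $O(n^{-1/2})$. Along such a sequence the leading block $B_{11}A$ of $\Omega$ tends to $A_0$. Hence $\|A\|_{\rm F}=O(|A_{12}|)$, and $B_{12}\ne0$ eventually. The entry $B_{12}A_{12}$ of $\Omega$ has modulus $2A_{12}^2$ and tends to zero, so $\|A\|_{\rm F}\to0$. Stationarity in $B_{12}$ now gives
$$\gamma\leqslant\|\hat R_{\rm p}-\Omega^{-1}\|_{\rm F}\|A\|_{\rm F}=o(n^{-1/2}),$$
a contradiction. ∎

### *Proof of Lemma* 1

Increasing transformations preserve ranks, so we may take the data to be Gaussian. Fix two entries with correlation $\sigma$, and put $\tau=(2/\pi)\arcsin\sigma$ and $\rho=(6/\pi)\arcsin(\sigma/2)$. For distinct $i,k,l$, Sheppard's formula gives $Eh_{ikk}=\tau$ and $Eh_{ikl}=\rho/3$. Hence $E\hat\tau=\tau$ and $|E\hat\rho-\rho|=3|\tau-\rho|/(n+1)\leqslant3/n$.

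One observation enters $2(n-1)$ terms of the first sum in (1) and at most $3(n-1)^2$ terms of the second. Replacing it therefore changes either statistic by at most $18/n$. By McDiarmid's inequality, each statistic is within $13t$ of its mean except with probability at most $2\exp(-nt^2)$.

The two sine maps send $\tau$ and $\rho$ to $\sigma$ and have Lipschitz constant at most $\pi/2$. Since $\Sigma_0$ is a candidate in the projection, $\|\hat R_{\rm p}-\Sigma_0\|_{\max}\leqslant2\|\hat R-\Sigma_0\|_{\max}$. A union bound gives
$${\rm pr}(\|\hat R_{\rm p}-\Sigma_0\|_{\max}>41t+10/n)\leqslant d^2\exp(-nt^2).$$
For $t=2r_n+u/(dn^{1/2})$ with $u>0$, the right-hand side is at most $d^{-2}\exp(-u^2/d^2)\leqslant u^{-2}$. As $10/n\leqslant18r_n$, the variable $\xi_n=d\max(\|\hat R_{\rm p}-\Sigma_0\|_{\max}-100r_n,\,0)$ satisfies ${\rm pr}(\xi_n>41un^{-1/2})\leqslant u^{-2}$. ∎

### *Proof of Theorem* 1 *and Corollary* 1

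Let
$$\mathcal N=\{(A,B)\in\Theta:\|A-A_0\|_{\rm F}\leqslant1/\kappa,\ \|B-B_0\|_{\rm F}\leqslant1/\kappa\}.$$
On $\mathcal N$ the eigenvalues of $A$ and $B$ lie in $[1/\kappa,\kappa]$, so $\mathcal N$ is compact and $\phi_{\rm p}$ is continuous on it. For $(A,B)\in\mathcal N$, write
$$\Omega=B\otimes A,\qquad\Sigma=\Omega^{-1},\qquad\Delta=\Omega-\Omega_0,\qquad x=\|\Delta\|_{\rm F}.$$
Let $a$ be the sum of $|A_{ij}|$ over the zeros of $A_0$. Define $b$ in the same way from $B$ and $B_0$, and $m$ from $\Omega$ and $\Omega_0$.

*Step* 1: *the product controls the factors.* Each of the $q$ diagonal blocks of $\Sigma-\Sigma_0$ equals $A^{-1}-A_0^{-1}$. Two applications of the identity $M-N=M(N^{-1}-M^{-1})N$ give
$$q^{1/2}\|A-A_0\|_{\rm F}\leqslant\kappa^2\|\Sigma-\Sigma_0\|_{\rm F}\leqslant\kappa^6x,\qquad p^{1/2}\|B-B_0\|_{\rm F}\leqslant\kappa^6x,\tag{A1}$$
where the second bound follows by exchanging rows and columns.

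*Step* 2: *the entrywise norm of $\Delta$.* Call row $u$ isolated if $\Omega_0$ has no nonzero off-diagonal entry in it. Both $\Sigma_0$ and $\Sigma$ are correlation matrices. For an isolated row, the equations $(\Omega_0\Sigma_0)_{uu}=(\Omega\Sigma)_{uu}=1$ therefore give $(\Omega_0)_{uu}=1$ and
$$|\Delta_{uu}|=\Big|\sum_{v\ne u}\Omega_{uv}\Sigma_{vu}\Big|\leqslant\sum_{v\ne u}|\Omega_{uv}|.$$
Thus the diagonal entries of isolated rows contribute at most $m$ to $|\Delta|_1$, and the zeros of $\Omega_0$ contribute exactly $m$. There remain $s$ off-diagonal entries and at most $s$ diagonal entries, so $|\Delta|_1\leqslant(2s)^{1/2}x+2m$.

An entry of $\Omega_0$ vanishes only if one of its two factors does, so $m\leqslant|B|_1a+|A|_1b$. By the Cauchy–Schwarz inequality and Conditions 2 and 3,
$$|B|_1\leqslant(q+s_2)^{1/2}\|B_0\|_{\rm F}+q\|B-B_0\|_{\rm F}\leqslant\kappa\{q(q+s_2)\}^{1/2}\leqslant\lambda/(200r_n).$$
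Likewise $|A|_1\leqslant\gamma/(200r_n)$. Hence
$$100r_n|\Delta|_1\leqslant100(2s)^{1/2}r_nx+\lambda a+\gamma b.\tag{A2}$$

*Step* 3: *one expansion.* For $0\leqslant t\leqslant1$, the eigenvalues of $\Omega_t=\Omega_0+t\Delta$ lie in $(0,\kappa^2]$. The function $-\log\det\Omega_t$ has derivative $-{\rm tr}(\Sigma_0\Delta)$ at $t=0$ and second derivative $\|\Omega_t^{-1/2}\Delta\Omega_t^{-1/2}\|_{\rm F}^2\geqslant x^2/\kappa^4$. Taylor's theorem, with the triangle and Cauchy–Schwarz inequalities for the penalties, gives
$$\begin{aligned}\phi_{\rm p}(A,B)-\phi_{\rm p}(A_0,B_0)\geqslant{}&\frac{x^2}{2\kappa^4}+{\rm tr}\{(\hat R_{\rm p}-\Sigma_0)\Delta\}\\&+\lambda\big(a-s_1^{1/2}\|A-A_0\|_{\rm F}\big)+\gamma\big(b-s_2^{1/2}\|B-B_0\|_{\rm F}\big).\end{aligned}$$
By Lemma 1 and $|\Delta|_1\leqslant dx$, the trace is at least $-100r_n|\Delta|_1-\xi_nx$. On inserting (A1) and (A2), the terms $\lambda a$ and $\gamma b$ cancel. Throughout $\mathcal N$ we obtain
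$$\phi_{\rm p}(A,B)-\phi_{\rm p}(A_0,B_0)\geqslant\frac{x^2}{2\kappa^4}-wx,\tag{A3}$$
where, by the upper bounds in Conditions 3 and 4,
$$w=100(2s)^{1/2}r_n+\xi_n+\kappa^6\{\lambda(s_1/q)^{1/2}+\gamma(s_2/p)^{1/2}\}=O_{\rm p}(s^{1/2}r_n).$$

Let $(\hat A,\hat B)$ minimize $\phi_{\rm p}$ on $\mathcal N$. There the left-hand side of (A3) is at most zero, so $x\leqslant2\kappa^4w$, and (A1) gives (3). Both rates tend to zero. With probability tending to one, neither norm constraint in $\mathcal N$ is active, and $(\hat A,\hat B)$ is then a local minimizer on $\Theta$.

The bound on $x$ is the first claim of Corollary 1. The second follows from (3) and $\hat\Omega-\Omega_0=\hat B\otimes(\hat A-A_0)+(\hat B-B_0)\otimes A_0$. ∎

### *Proof of Proposition* 2

Take Gaussian data, Kendall's tau and $q=2$. Let $U_0$ and $V_0$ be identity matrices except that their $(1,2)$ and $(2,1)$ entries equal $1/n$, so that $s=2p+8$. The choices $\lambda=\{(\log p)/n\}^{1/2}$ and $\gamma=pr_n$ satisfy Conditions 3 and 4 for some $K>0$. Let $F_n$ be the event that some local minimizer on $\Theta$ satisfies
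$$n(\|A-A_0\|_{\rm F}^2+\|B-B_0\|_{\rm F}^2)\leqslant p^{3/2}.$$
If $p\to\infty$ and $p\log p=o(n)$, the conclusion of Theorem 1 would give ${\rm pr}(F_n)\to1$.

First fix $p$ and let $n\to\infty$. Then $\hat R_{\rm p}=\hat R$ with probability tending to one. By the implicit function theorem, the constraint on $A$ near the identity leaves its off-diagonal entries free and makes its diagonal a smooth function of them, with zero derivative at the identity. At a minimizer as in $F_n$, the gradient of the unpenalized criterion with respect to $\Omega$ is
$$\hat R-\Omega^{-1}=(\hat R-I)+(\Omega-I)+O(n^{-1})=O_{\rm p}(n^{-1/2}).$$
Varying $A_{ij}=A_{ji}$ within $\Theta$ therefore gives
$$|A_{ij}+\bar R_{ij}|\leqslant\lambda/2+O_{\rm p}(n^{-1}),\qquad\bar R_{ij}=(\hat R_{ij}+\hat R_{p+i,p+j})/2.$$
Let $N_n$ count the pairs $i<j$ with $n^{1/2}|\bar R_{ij}|>(\log p)^{1/2}/2+2$. Outside an event of vanishing probability, each such pair contributes at least one to $n\|A-A_0\|_{\rm F}^2$. Hence ${\rm pr}(F_n)\leqslant{\rm pr}(N_n\leqslant p^{3/2})+o(1)$.

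For independent continuous variables, the statistics $n^{1/2}\hat\tau$ of finitely many distinct pairs converge jointly to independent $N(0,4/9)$ variables, by the central limit theorem for $U$-statistics (Hoeffding, 1948). The same limit holds here, because the law of the sample has Kullback–Leibler divergence $O(n^{-1})$ from its law under independence. The variables $n^{1/2}\bar R_{ij}$ are thus asymptotically independent $N(0,\pi^2/18)$, and $N_n$ has a binomial limit with $p(p-1)/2$ trials.

Since $\pi^2/18>1/2$, the success probability exceeds $p^{-1/4}$ for large $p$. Chebyshev's inequality gives $\lim_{p\to\infty}\limsup_{n\to\infty}{\rm pr}(F_n)=0$. Letting $p$ grow slowly enough with $n$ gives ${\rm pr}(F_n)\to0$. ∎

### *Proof of Theorem* 2

Define $\mathcal N$ with $\Theta'$ in place of $\Theta$, and write $U=A^{-1}$ and $V=B^{-1}$. The diagonal blocks of $\Sigma-\Sigma_0$ now have average $U-U_0$, so $q^{1/2}\|U-U_0\|_{\rm F}\leqslant\|\Sigma-\Sigma_0\|_{\rm F}$ by convexity. The identity
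$$(V-V_0)\otimes U_0=\Sigma-\Sigma_0-V\otimes(U-U_0),$$
with $\|U_0\|_{\rm F}\geqslant p^{1/2}$ and $\|V\|_{\rm F}\leqslant\kappa q^{1/2}$, gives $p^{1/2}\|V-V_0\|_{\rm F}\leqslant(1+\kappa)\|\Sigma-\Sigma_0\|_{\rm F}$. Thus the two factor bounds in (A1) hold with $2\kappa^7x$ in place of $\kappa^6x$.

Since $\hat R_{\rm p}-\Sigma_0$ has zero diagonal, (A2) is needed only for $|\Delta|_{\rm off}$. It follows from $|\Delta|_{\rm off}\leqslant s^{1/2}x+m$ and the same bound on $m$. Step 3 then applies with the new constant in $w$. ∎

### *Proof of Theorem* 3

Evaluating $\phi_{\rm p}$ at $(cA,B/c)$ is the same as evaluating it at $(A,B)$ with tuning parameters $(c\lambda,\gamma/c)$. We may therefore assume that $c_0=1$, so that $\lambda|A_0|_{\rm off}=\gamma|B_0|_{\rm off}=\eta$.

Minimize $\phi_{\rm p}(cA,B/c)$ over $1/2\leqslant c\leqslant2$ and over the set $\mathcal N$ of the preceding proof. For each such $c$, the pair $(c\lambda,\gamma/c)$ satisfies Conditions 3 and 4 with $K=200\kappa$, so (A3) holds with a common $w'=O_{\rm p}(s^{1/2}r_n)$. Also, $\phi_{\rm p}(cA_0,B_0/c)-\phi_{\rm p}(A_0,B_0)=\eta(c-1)^2/c$. At the minimizer,
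$$0\geqslant\frac{x^2}{2\kappa^4}-w'x+\frac{\eta(c-1)^2}{c}.$$
Hence $x\leqslant2\kappa^4w'$, which gives (3), and $(c-1)^2/c\leqslant\kappa^4w'^2/(2\eta)=o_{\rm p}(1)$. With probability tending to one, neither the norm constraints nor the bounds on $c$ are active. The map $(A,B,c)\mapsto(cA,B/c)$ is a homeomorphism from $\Theta'\times(0,\infty)$ onto the positive-definite pairs, so the resulting local minimizer is unconstrained. ∎

## REFERENCES

DAWID, A. P. (1981). Some matrix-variate distribution theory: Notational considerations and a Bayesian application. *Biometrika* **68**, 265–74.

GREENEWALD, K., ZHOU, S. & HERO, A. (2019). Tensor graphical lasso (TeraLasso). *J. R. Statist. Soc.* B **81**, 901–31.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

LAM, C. & FAN, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. *Ann. Statist.* **37**, 4254–78.

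LENG, C. & TANG, C. Y. (2012). Sparse matrix graphical models. *J. Am. Statist. Assoc.* **107**, 1187–200.

LIU, H., HAN, F., YUAN, M., LAFFERTY, J. & WASSERMAN, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* **40**, 2293–326.

LYU, X., SUN, W. W., WANG, Z., LIU, H., YANG, J. & CHENG, G. (2020). Tensor graphical model: Non-convex optimization and statistical inference. *IEEE Trans. Pat. Anal. Mach. Intel.* **42**, 2024–37.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pp. 148–88. Cambridge: Cambridge University Press.

NING, Y. & LIU, H. (2013). High-dimensional semiparametric bigraphical models. *Biometrika* **100**, 655–70.

ROTHMAN, A. J., BICKEL, P. J., LEVINA, E. & ZHU, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Statist.* **2**, 494–515.

SHEPPARD, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. *Phil. Trans. R. Soc.* A **192**, 101–67.

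SUN, H. & KHARE, K. (2025). High dimensional convergence rates for sparse precision estimators for matrix-variate data. arXiv:2507.01741.

TSILIGKARIDIS, T., HERO, A. O. & ZHOU, S. (2013). On convergence of Kronecker graphical lasso algorithms. *IEEE Trans. Sig. Proces.* **61**, 1743–55.

XUE, L. & ZOU, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* **40**, 2541–71.

YIN, J. & LI, H. (2012). Model selection and estimation in the matrix normal graphical model. *J. Mult. Anal.* **107**, 119–40.

ZHOU, S. (2014). Gemini: Graph estimation with matrix variate normal instances. *Ann. Statist.* **42**, 532–62.
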